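# Renorming the distance function of a φ-regular set

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distance function of a φ-regular set need not be φ-regular, but for epi-Lipschitzian sets a change of norm is known to remove the defect locally. We determine all Asplund spaces $X$ and all moduli φ for which such a local renorming exists for every φ-regular set. Put $\kappa=\liminf_{r\to0_+}\varphi(r)/r^2$. If $\kappa=+\infty$, this happens exactly when $\dim X\le 2$. If $0<\kappa<+\infty$, it happens exactly when $X$ has an equivalent norm with modulus of convexity of power type 2. If $\kappa=0$, it always happens. For $X=\mathbb R^n$ and $\kappa=+\infty$, we also find all tangent cones which guarantee a renorming. Finally, we exhibit a semialgebraic subset of $\mathbb R^4$ which is $r^{3/2}$-regular at the origin and has zero reach there for every norm.

**Keywords:** φ-regularity, distance function, equivalent norm, prox-regularity, tangent cone, modulus of convexity, Moreau envelope.

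## 1. Introduction and preliminaries

In a Hilbert space, the prox-regularity of a closed set $C$ can be read either from its normal cones or from its distance function $d_C$ (Federer, 1959; Poliquin, Rockafellar & Thibault, 2000). Ngai & Théra (2007) replaced the square in the definition by a general modulus φ, and the two points of view then separate. Their Remark 1, based on an example of Ngai & Penot (2008), shows that for $1<p<2$ the hypograph of $|r|^p$ is $r^p$-regular while its Euclidean distance function is not. On the other hand, their Corollary 4 shows that an epi-Lipschitzian φ-regular set has a φ-regular distance function for a suitable equivalent norm.

The hypograph is epi-Lipschitzian, so in this example the norm is to blame. Since the φ-regularity of a set is unaffected by equivalent renorming, one is led to the following question.

*If $C$ is φ-regular at $\bar x$, is there an equivalent norm for which $d_C$ is φ-regular at $\bar x$?*

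The other related results known to us concern a norm fixed in advance. Bernard, Thibault & Zlateva (2011) and Balashov & Repovš (2010) study sets with well-behaved metric projections in uniformly convex spaces. Closest to our subject, Ivanov (2015, Theorem 2) considers a uniformly convex and uniformly smooth norm. He proves that φ-hypomonotonicity of the normal cone forces proximal smoothness, up to constants, exactly when φ is dominated by the modulus of convexity of that norm. For the Euclidean norm, Santilli (2026) describes $C^1$ hypersurfaces all of whose parallel sets are nowhere smooth. A negative answer to our question requires more, namely one set which defeats every norm, including nonsmooth and polyhedral ones.

We answer the question for all Asplund spaces and all moduli (Theorem 4). For $\varphi(r)=r^p$ with $1<p<2$, the answer is positive for all sets precisely in dimension at most two. For $p=2$, it is positive for all sets precisely in the spaces having an equivalent norm with modulus of convexity of power type 2.

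Section 2 gives criteria for the regularity of sets and distance functions. Section 3 classifies the tangent cones in $\mathbb R^n$ which guarantee a renorming. The obstruction is a groove in the boundary, of more than quadratic concavity, whose normal makes a half turn. Section 4 treats general Asplund spaces.

Throughout, $X$ is an Asplund space, $B_X$ is its closed unit ball, $B(x,r)$ is an open ball and $C\subset X$ is closed. We write $d=d_C$, and $\partial^F$ and $N^F$ denote the Fréchet subdifferential and normal cone. Let $\mathcal C$ be the set of strictly increasing convex $C^1$ functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=\varphi'(0)=0$. For $\varphi\in\mathcal C$ we have $A\varphi(r)\le\varphi(Ar)$ when $A\ge1$, and we put
$$\kappa(\varphi):=\liminf_{r\to0_+}\varphi(r)/r^2 .$$

Following Ngai & Théra (2007), a lower semicontinuous function $f$ is *φ-regular at* $\bar x$ if for each $\bar x^*\in\partial^Ff(\bar x)$ there are $t,\delta>0$ such that
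$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varphi(t\|y-x\|)\tag{1}$$
whenever $x,y\in B(\bar x,\delta)$, $|f(x)-f(\bar x)|<\delta$ and $x^*\in\partial^Ff(x)\cap B(\bar x^*,\delta)$. A set is φ-regular when its indicator function is. Taking $\bar x^*=0$ and using homogeneity, we see that $C$ is φ-regular at $\bar x\in C$ if and only if, for some $t,\delta>0$,
$$\langle x^*,y-x\rangle\le\|x^*\|\,\varphi(t\|y-x\|)\quad\text{for all }x,y\in C\cap B(\bar x,\delta),\ x^*\in N^F(C,x).\tag{2}$$

Recall that $\partial^Fd(x)\neq\emptyset$ on a dense set, and that $\partial^Fd(x)=N^F(C,x)\cap B_{X^*}$ for $x\in C$. We use two further known results.

**Proposition 1** (see Ngai & Théra, 2007, Proposition 1). *If $x\notin C$ and $x^*\in\partial^Fd(x)$, then $\|x^*\|=1$, and there are $p_k\in C$ and $p_k^*\in N^F(C,p_k)$ with*
$$\|x-p_k\|\to d(x),\qquad\langle p_k^*,x-p_k\rangle\to d(x),\qquad\|p_k^*-x^*\|\to0 .$$

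**Theorem 1** (Fabian, Whitfield & Zizler, 1983). *Let $F$ be a separable Banach space containing no copy of $c_0$. If some real function on $F$ with bounded nonempty support has a locally Lipschitz derivative, then $F$ has an equivalent norm whose derivative is Lipschitz on its unit sphere.*

Other standard facts about Banach spaces can be found in Deville, Godefroy & Zizler (1993).

## 2. φ-regular sets and their distance functions

**Definition 1.** *The set $C$ is φ-renormable at $\bar x\in C$ if $d_C$ is φ-regular at $\bar x$ for some equivalent norm on $X$.*

Thus one norm has to serve all subgradients at $\bar x$.

Suppose that (2) holds, that $x$ is near $\bar x$ and that $x^*\in\partial^Fd(x)$. Call $p\in C$ a *foot* of $(x,x^*)$ if
$$\langle x^*,x-p\rangle=\|x-p\|=d(x)\quad\text{and}\quad\langle x^*,q-p\rangle\le\varphi(t\|q-p\|)\quad\forall q\in C\cap B(\bar x,\delta).$$
If $x\in C$, then $x$ is a foot. Otherwise every norm cluster point of the sequence $(p_k)$ in Proposition 1 is a foot. In particular, feet always exist in finite dimension.

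Part (a) below is a uniform version of Theorem 2 of Ngai & Théra (2007), with the same proof.

**Proposition 2.** *Assume (2).*

*(a) If $x,y$ are near $\bar x$, one of them lies in $C$, and $x^*\in\partial^Fd(x)$, then*
$$\langle x^*,y-x\rangle\le d(y)-d(x)+\varphi(2t\|y-x\|).$$

*(b) Suppose there is $L$ such that any two pairs $(x,x^*),(y,y^*)\in\operatorname{gph}\partial^Fd$, with $x,y$ near $\bar x$, have feet $p,q$ satisfying $\|q-p\|\le L\|y-x\|$. Then $d$ is φ-regular at $\bar x$.*

*Proof.* (a) Take $p_k,p_k^*$ as in Proposition 1, or $p_k=x$ and $p_k^*=x^*$ if $x\in C$. Take $q_k\in C$ with $\|y-q_k\|\to d(y)$. By (2),
$$\langle p_k^*,y-x\rangle\le\|p_k^*\|\big(\|y-q_k\|+\varphi(t\|q_k-p_k\|)\big)-\langle p_k^*,x-p_k\rangle .$$
It remains to note that $\limsup\|q_k-p_k\|\le d(x)+d(y)+\|y-x\|\le2\|y-x\|$.

(b) Writing $y-x=(y-q)+(q-p)-(x-p)$ gives $\langle x^*,y-x\rangle\le d(y)-d(x)+\varphi(tL\|y-x\|)$. This holds for a dense set of points $y$ near $\bar x$, hence for all of them. ∎

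The next criterion is a two-sided version of the epi-Lipschitzian condition. The idea of giving the unit ball a vertex comes from Corollaries 3 and 4 of Ngai & Théra (2007).

**Proposition 3.** *Let $C$ be φ-regular at $\bar x$. Suppose that some $e\in X$ satisfies $|\langle x^*,e\rangle|\ge2\|x^*\|$ for all $x\in C$ near $\bar x$ and all $x^*\in N^F(C,x)$. Then $C$ is φ-renormable at $\bar x$.*

*Proof.* Let $\|\cdot\|'$ be the norm with unit ball $B'=\operatorname{conv}(B_X\cup\{e,-e\})$, and compute $d$ in this norm. The dual norm is $\max\{\|x^*\|,|\langle x^*,e\rangle|\}$.

Let $x\notin C$ be near $\bar x$ and let $x^*\in\partial^Fd(x)$. By Proposition 1, $\sigma:=\langle x^*,e\rangle=\pm1$ and $\|x^*\|\le1/2$. Hence $x^*$ strongly exposes $B'$ at $\sigma e$, and $(p_k)$ converges to the foot $p=x-d(x)\sigma e$.

Now take two pairs $(x,x^*)$, $(y,y^*)$ with feet $p,q$. If $x,y\in C$, then $q-p=y-x$. Otherwise we may suppose that $d(x)\ge d(y)$ and $x\notin C$. Then $q-p=y-x+s\sigma e$ with $s=d(x)\pm d(y)\ge0$. Since $\varphi'(0)=0$, near $\bar x$ we get
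$$s-\|y-x\|'\le\langle x^*,q-p\rangle\le\tfrac12\|q-p\|'\le\tfrac12\big(\|y-x\|'+s\big).\tag{3}$$
Thus $\|q-p\|'\le4\|y-x\|'$, and Proposition 2(b) applies. ∎

Our counterexamples violate a much weaker property than φ-regularity. Call $y\notin C$ a *point of ascent* if
$$\limsup_{y'\to y}\frac{d(y')-d(y)}{\|y'-y\|}=1 .$$
This notion and the idea of part (b) below come from Vlasov's theory of δ-suns (Vlasov, 1973).

**Proposition 4.** *(a) Let $y\notin C$ and $\psi\in\mathcal C$. Suppose that $\langle x^*,x'-x\rangle\le d(x')-d(x)+\psi(\|x'-x\|)$ for all $x,x'$ near $y$ and all $x^*\in\partial^Fd(x)$. Then $y$ is a point of ascent.*

*(b) Let $a$ be a boundary point of $C$. If all points of $B(a,R)\setminus C$ are points of ascent, then $\sup\{d(y):\|y-a\|\le R\}=R$.*

*Proof.* (a) Choose $x_k\to y$, $x_k^*\in\partial^Fd(x_k)$ and unit vectors $u_k$ with $\langle x_k^*,u_k\rangle\to1$. For small $s>0$, taking $x'=x_k+su_k$ gives $\liminf_kd(y+su_k)\ge d(y)+s-\psi(s)$.

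(b) Let $\varepsilon\in(0,1)$ and $y_0\in B(a,\varepsilon R)\setminus C$. Apply Ekeland's principle to $-d$ on $a+RB_X$. We obtain a point $y$ of this ball such that
$$d(y)\ge d(y_0)+(1-\varepsilon)\|y-y_0\|,\qquad d(y')\le d(y)+(1-\varepsilon)\|y'-y\|\quad\forall y'\in a+RB_X .$$
The point $y$ lies outside $C$, so the hypothesis forces $\|y-a\|=R$. Hence $d(y)\ge(1-\varepsilon)^2R$. ∎

The regularity of our examples will follow from a standard error bound argument.

**Proposition 5.** *Let $g:X\to\mathbb R$ be continuous with $g(0)=0$. Suppose there are $t,c>0$ such that, for $x,y$ near $0$:*

*(i) $g(x+\lambda(y-x))\le(1-\lambda)g(x)+\lambda g(y)+\lambda\varphi(t\|y-x\|)$ for all $\lambda\in[0,1]$;*

*(ii) $\limsup_{x'\to x}(g(x)-g(x'))/\|x'-x\|>c$ whenever $g(x)>0$.*

*Then $C=\{g\le0\}$ is φ-regular at $0$.*

*Proof.* Let $x$ be near $0$. Ekeland's principle for $g_+=\max\{g,0\}$ gives a point $x'$ which minimizes $g_++c\|\cdot-x'\|$ and satisfies $c\|x'-x\|\le g_+(x)$. By (ii), $x'\in C$. Thus $c\,d\le g_+$ near $0$. For $x,y\in C$ near $0$ and $x^*\in N^F(C,x)\cap B_{X^*}=\partial^Fd(x)$, condition (i) yields
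$$\langle x^*,y-x\rangle\le\liminf_{\lambda\to0_+}\lambda^{-1}d(x+\lambda(y-x))\le c^{-1}\varphi(t\|y-x\|).\qquad∎$$

**Remark 1.** Condition (i) holds for $G\circ\Phi$ whenever $G$ is convex and Lipschitz and $\|\Phi'(x)-\Phi'(y)\|\le A\varphi(\|x-y\|)/\|x-y\|$. Indeed, with $h=y-x$,
$$(1-\lambda)\Phi(x)+\lambda\Phi(y)-\Phi(x+\lambda h)=\lambda\int_0^1\big(\Phi'(x+sh)-\Phi'(x+s\lambda h)\big)h\,ds,$$
and the right side has norm at most $\lambda A\varphi(\|h\|)$. Condition (i) also passes to finite sums, and to suprema of families satisfying it with a common constant on a common ball.

## 3. Renorming in finite dimension

In this section $|\cdot|$ is the Euclidean norm, and $\mathbb C$ is identified with the Euclidean plane. The obstruction to renorming is the following.

**Proposition 6.** *Let $C\subset\mathbb R^n$ be closed, let $P:\mathbb R^n\to\mathbb C$ be a real-linear surjection, and let $a:[0,\pi]\to\ker P$ be a continuous arc in the boundary of $C$. Let $\theta$ be a real Lipschitz function on a neighborhood $U$ of the arc, with $\theta(a(\alpha))=\alpha$. Assume the following.*

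*(i) There is $\mu:(0,\infty)\to(0,\infty)$, with $\mu(r)/r\to+\infty$ as $r\to0_+$, such that*
$$\langle e^{i\theta(x)},Px\rangle\ge|Px|\,\mu(|Px|)\quad\text{whenever }x\in U\setminus\operatorname{int}C\text{ and }Px\ne0 .$$

*(ii) There are linear forms $\lambda_\alpha$, Lipschitz in $\alpha\in[0,\pi]$, such that $\theta(x)-\alpha\le\lambda_\alpha(x-a(\alpha))$ whenever $x\in U$ and $\theta(x)>\alpha$.*

*Then, for every norm on $\mathbb R^n$, each neighborhood of the arc contains a point outside $C$ which is not a point of ascent.*

*Proof.* Suppose the conclusion fails for a norm with unit ball $B$. Let $L$ be a Lipschitz constant of $\theta$ for this norm. Choose $R>0$ with $2LR<\pi$ such that every ball $B(a(\alpha),3R)$ lies in $U$ and contains, outside $C$, only points of ascent. By Proposition 4(b) and compactness, there are $u(\alpha)\in B$ such that
$$y(\alpha):=a(\alpha)+Ru(\alpha)\quad\text{satisfies}\quad d(y(\alpha))=R .$$
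No continuity of $u$ is assumed. Put $b(\alpha)=Pu(\alpha)$.

*Step 1: $b$ is not constant.* For $u'\in B$ and $0<s\le R$, the point $x=a(\alpha)+s(u(\alpha)-u')$ lies in $y(\alpha)+RB$, hence outside $\operatorname{int}C$. If $\Delta:=b(\alpha)-Pu'\ne0$, then
$$\langle e^{i\theta(x)},\Delta\rangle\ge|\Delta|\,\mu(s|\Delta|)>0,\qquad|\theta(x)-\alpha|\le2Ls .\tag{4}$$
Letting $s\to0$, we see that $b(\alpha)$ maximizes $\langle e^{i\alpha},\cdot\rangle$ on $PB$. Since $PB$ is a neighborhood of $0$, it follows that $b(0)\ne b(\pi)$.

*Step 2: $b$ is continuous.* Take $u'=u(\beta)$ and suppose that $\Delta=b(\alpha)-b(\beta)\ne0$. By Step 1,
$$\langle e^{i\beta},\Delta\rangle\le0\le\langle e^{i\alpha},\Delta\rangle .\tag{5}$$
Comparing (4) with the first inequality in (5), we get
$$|\theta(x)-\beta|\ge\mu(s|\Delta|).\tag{6}$$
For $s=|\alpha-\beta|\le R$, this gives
$$|\Delta|\cdot\frac{\mu(s|\Delta|)}{s|\Delta|}\le2L+1 .$$
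As $b$ is bounded, the fraction tends to infinity when $s\to0$. Hence $\Delta\to0$.

*Step 3: the centers $y(\alpha)$ drift in one direction.* Let $\beta<\alpha$, $\Delta\ne0$ and $s=R$. If $\theta(x)<\beta$, then $\theta(x)<\beta<\alpha<\theta(x)+\pi$. So $e^{i\beta}$ is a combination of $e^{i\theta(x)}$ and $e^{i\alpha}$ with positive coefficients, which contradicts (4) and (5). Therefore (6) reads $\theta(x)-\beta\ge\mu(R|\Delta|)$. Since $x-a(\beta)=y(\alpha)-y(\beta)$, assumption (ii) gives
$$\mu\big(R|b(\alpha)-b(\beta)|\big)\le\lambda_\beta\big(y(\alpha)-y(\beta)\big).\tag{7}$$

*Step 4: the total drift is infinite.* Fix a small $\varepsilon>0$ and put $\alpha_0=0$. As long as it exists, let $\alpha_{k+1}$ be the first $\alpha\in(\alpha_k,\pi]$ with $|b(\alpha)-b(\alpha_k)|=\varepsilon$. By Step 2 the process stops at some $\alpha_N$, and $(N+1)\varepsilon\ge|b(\pi)-b(0)|$. Summing (7), we obtain
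$$N\mu(R\varepsilon)\le\sum_{k<N}\lambda_{\alpha_k}\big(y(\alpha_{k+1})-y(\alpha_k)\big).$$
Since $y$ is bounded and $\alpha\mapsto\lambda_\alpha$ is Lipschitz, summation by parts bounds the right side independently of $\varepsilon$. The left side tends to $+\infty$ as $\varepsilon\to0$, a contradiction. ∎

Let $C\subset\mathbb R^n$ be φ-regular at $0$, and let $K$ be its Bouligand tangent cone there. By (2), limits of Fréchet normals at points tending to $0$ belong to $N^F(C,0)=K^\circ$. So $C$ is Clarke regular at $0$ and $K$ is convex (Rockafellar & Wets, 1998, Chapter 6).

**Theorem 2.** *Let $\varphi\in\mathcal C$ satisfy $\kappa(\varphi)=+\infty$, and let $K\subset\mathbb R^n$ be a closed convex cone. The following are equivalent:*

*(i) every closed set which is φ-regular at $0$, with tangent cone $K$ there, is φ-renormable at $0$;*

*(ii) $n\le2$, or $K$ has nonempty interior, or $K$ is a hyperplane, or $K=\{0\}$.*

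*If (ii) fails, one such set is not ψ-renormable at $0$ for any $\psi\in\mathcal C$.*

*Proof.* (ii) ⇒ (i). We distinguish three cases.

*Case 1: $K=\{0\}$.* Then $0$ is isolated in $C$, and $d$ coincides near $0$ with the norm, which is convex.

*Case 2: $K$ has interior points or is a hyperplane.* Take $e\in\operatorname{int}K$ or $e\notin K$, respectively. No unit vector of $K^\circ$ is orthogonal to $e$. By compactness, a large multiple of $e$ satisfies the hypothesis of Proposition 3.

*Case 3: $n=2$ and $K$ is a ray,* say $K=\mathbb R_+(1,0)$. Every $p\in C\setminus\{0\}$ near $0$ satisfies $|p_2|\le p_1$. Let $\xi$ be a limit of unit normals at such points $p\to0$. Then $\xi\in K^\circ$, so $\xi_1\le0$, while (2) with $y=0$ gives $\xi_1\ge0$. Hence all normals $\xi$ at points $p\ne0$ close to $0$ satisfy $|\xi_1|\le|\xi_2|/2$.

Use the norm $\|x\|=|x_1|+|x_2|$. Let $p$ be a foot of a pair $(x,\xi)$ with $x$ near $0$. Then $\xi\in N^F(C,p)$, $\max\{|\xi_1|,|\xi_2|\}\le1$ and $\langle\xi,x-p\rangle=\|x-p\|$. If $p\ne0$, this forces $p=x-d(x)(0,\xi_2)$, with $\xi_2=\pm1$ when $x\notin C$. If $p=0$, it forces $x_1\le0$.

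Two nonzero feet $p,q$ therefore satisfy $\|q-p\|\le4\|y-x\|$, by the computation (3). If $p=0\ne q$, then $\|q-p\|\le2q_1=2y_1\le2\|y-x\|$. So Proposition 2(b) applies.

(i) ⇒ (ii). Suppose that (ii) fails. We construct the set announced in the last assertion.

*Step 1: a modulus.* Put $\omega(0)=0$ and
$$\omega(r)=r\inf_{0<s\le r}\frac{\varphi(s)}{s^2}=\inf_{s>0}\frac{\varphi(s)}s\max\Big\{1,\frac rs\Big\},\qquad\Omega(r)=\int_0^r\omega(s)\,ds .$$
Then $\omega$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and $\omega(r)\le\varphi(r)/r$. Moreover $\Omega(r)/r^2\ge\omega(r)/(2r)\to+\infty$ as $r\to0_+$. By the two monotonicity properties, the gradient $\Gamma(w)=\omega(|w|)w/|w|$ of $\Omega(|\cdot|)$ satisfies, for $|w'|\le|w|$ and $w\neq0$,
$$|\Gamma(w)-\Gamma(w')|\le2|w-w'|\frac{\omega(|w|)}{|w|}\le4\omega(|w-w'|).\tag{8}$$

*Step 2: the set.* We have $n\ge3$ and $\{0\}\ne K\subsetneq H$ for some linear hyperplane $H$. Since $H\setminus\{0\}$ is connected, the boundary of $K$ relative to $H$ contains a unit vector $v$. Let $\nu_1$ be a unit normal to $H$, and let $\nu_2\in H$ be a unit outer normal to $K$ at $v$.

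Identify the plane spanned by $\nu_1,\nu_2$ with $\mathbb C$ by $\nu_1=1$, $\nu_2=i$, and let $P$ be the orthogonal projection onto it. This plane is orthogonal to $v$, and $e^{i\alpha}\in K^\circ$ for $\alpha\in[0,\pi]$. Write $\tau=\tau(x)=\langle x,v\rangle$ and $x^\perp=x-\tau v$. Put $\zeta(\tau)=\tau^2e^{i\ln|\tau|}$, with $\zeta(0)=0$. Denoting the Euclidean distance by dist, define
$$g(x)=\operatorname{dist}(x+\zeta(\tau),K)-\tau^2-\Omega(|x^\perp|),\qquad C=\{g\le0\}.$$

We have $K\subset C$, and $\operatorname{dist}(x,K)\le2\tau^2+\Omega(|x^\perp|)=o(|x|)$ on $C$. Hence $K$ is the tangent cone of $C$ at $0$.

The derivative of $\zeta$ is Lipschitz, so (8) and Remark 1 give condition (i) of Proposition 5. If $g(x)>0$, then $x+\zeta(\tau)\notin K$. Let $u$ be the unit vector pointing from $x+\zeta(\tau)$ to its projection on $K$. The maps $\zeta(\tau)$, $\tau^2$ and $\Omega(|x^\perp|)$ are $C^1$ with zero derivative at $x=0$. Hence, for $x$ near $0$, we have $g(x+su)\le g(x)-s/2$ for small $s>0$. By Proposition 5, $C$ is φ-regular at $0$.

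*Step 3: the half turns.* For $k\in\mathbb N$, put $a(\alpha)=e^{\alpha-2k\pi}v$ and $\theta(x)=\ln\tau(x)+2k\pi$. Since $g(a(\alpha)+se^{i\alpha})=s-\Omega(s)>0$ for small $s>0$, the arc lies in the boundary of $C$. By concavity of the logarithm, condition (ii) of Proposition 6 holds with $\lambda_\alpha=e^{2k\pi-\alpha}\tau$.

If $x\notin\operatorname{int}C$ is close enough to the arc, then
$$0\le g(x)\le|x^\perp+\tau^2e^{i\theta(x)}|-\tau^2-\Omega(|x^\perp|)\le\langle e^{i\theta(x)},Px\rangle+\frac{|x^\perp|^2}{2\tau^2}-\Omega(|x^\perp|)\le\langle e^{i\theta(x)},Px\rangle-\tfrac12\Omega(|Px|).\tag{9}$$
So condition (i) holds with $\mu(r)=\Omega(r)/(2r)$. Letting $k\to\infty$, we conclude that for every norm the origin is a limit of points outside $C$ which are not points of ascent.

*Step 4: conclusion.* Suppose that $d$ is ψ-regular at $0$ for some norm. Cover the compact set $\partial^Fd(0)$ by finitely many of the balls $B(\bar x^*,\delta)$ from the definition. By Proposition 2(a), applied with $y\in C$, limits of subgradients of $d$ at points tending to $0$ lie in $N^F(C,0)\cap B_{X^*}=\partial^Fd(0)$. Thus all subgradients at points near $0$ lie in the chosen balls, and (1) holds for all of them, with modulus ψ and one constant $t$. By Proposition 4(a), this contradicts Step 3. ∎

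In dimension four the logarithmic spiral is not needed.

**Corollary 1.** *Let $1<p<2$. The set*
$$S=\{(z,w)\in\mathbb C^2:\ |w+z^2|\le|z|^2+|w|^p\},$$
*which is semialgebraic for rational $p$, is $r^p$-regular at $0$ and is not ψ-renormable at $0$ for any $\psi\in\mathcal C$. For every norm on $\mathbb R^4$ there are points $y\notin S$ arbitrarily close to $0$ which have at least two nearest points in $S$ and satisfy $\partial^Fd_S(y)=\emptyset$.*

*Proof.* Regularity follows as in Step 2 above, with $K=\mathbb C\times\{0\}$ and $\zeta=(0,z^2)$. For small $\rho>0$, take $P(z,w)=w$, $a(\alpha)=(\rho e^{i\alpha/2},0)$ and $\theta(z,w)=2\arg z$. As in Step 3, the arc lies in the boundary of $S$, and the computation (9) gives condition (i) of Proposition 6 with $\mu(r)=r^{p-1}/2$.

In a thin neighborhood of the arc we have $|z|\ge\rho/2$, and $\gamma:=\arg z-\alpha/2$ satisfies $\gamma\le2\sin\gamma$ whenever it is positive. So condition (ii) holds with $\lambda_\alpha(z,w)=8\rho^{-1}\operatorname{Im}(ze^{-i\alpha/2})$. Letting $\rho\to0$, we obtain points $y\notin S$ arbitrarily close to $0$ which are not points of ascent, and Step 4 applies. At these points $\partial^Fd_S(y)=\emptyset$, because a subgradient would have norm one.

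Suppose such a point $y$ had a unique nearest point $q$. We use an argument of Vlasov. Let $q_s$ be a nearest point to $y_s=y+s(y-q)$, so that $q_s\to q$ as $s\to0_+$. Evaluating at $y_s-q_s$ a unit functional which norms $y-q_s$, we get
$$d_S(y_s)\ge d_S(y)+s\big(d_S(y)-\|q-q_s\|\big).$$
Thus $y$ would be a point of ascent, a contradiction. ∎

**Remark 2.** For $\bar x^*=0$, the Moreau envelopes of the indicator function of $S$, as defined in Section 4 of Ngai & Théra (2007), are the functions $\frac ts d_S^s$. By Corollary 1, none of them is differentiable on a neighborhood of $0$, whatever the norm, $t>0$ and $s>1$. So their Theorem 5 does not extend to $\varphi(r)=r^p$ with $1<p<2$, even if the norm and the exponent may depend on the function.

## 4. Renorming in Asplund spaces

We first reduce the case $\kappa(\varphi)<+\infty$ to the quadratic modulus. Related questions on the order of nonconvexity are discussed by Balashov & Repovš (2010, Section 2) and Ivanov (2015, Section 2).

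**Proposition 7.** *Let $C$ be φ-regular at $0$, with $\kappa=\kappa(\varphi)<+\infty$. Then $C$ is $r^2$-regular at $0$. If $\kappa=0$, the intersection of $C$ with a small ball about $0$ is convex.*

*Proof.* Let $x,y\in C$ be near $0$ and let $z\in[x,y]$. Take $z'$ with $\partial^Fd(z')\ne\emptyset$, and apply Proposition 2(a) to $(z',x)$ and $(z',y)$. Forming the convex combination which defines $z$ and letting $z'\to z$, we find $\rho_0>0$ such that
$$d(z)\le\varphi(2t\|y-x\|)\le\|y-x\|/10\quad\text{for }x,y\in C\cap B(0,\rho_0),\ z\in[x,y].\tag{10}$$

For positive $r,\varepsilon$ and $\rho\le\rho_0$, let $\mathcal P(r,\varepsilon,\rho)$ be the statement that $d(\frac{x+y}2)\le\varepsilon$ for all $x,y\in C\cap B(0,\rho)$ with $\|y-x\|\le r$. By passing to almost nearest points, it implies
$$d\Big(\frac{z+z'}2\Big)\le\frac{d(z)+d(z')}2+\varepsilon\quad\text{if }z,z'\in B(0,\rho-r)\text{ and }\|z-z'\|+d(z)+d(z')<r.\tag{11}$$
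We claim that
$$\mathcal P(r,\varepsilon,\rho)\ \Longrightarrow\ \mathcal P(2r-66\varepsilon,\,4\varepsilon,\,\rho-r).\tag{12}$$
Take $x,y$ as in the second statement, and put $d_j=d(x+j(y-x)/8)$ for $0\le j\le8$. By (10), $d_j\le r/5$. So (11) gives $d_j\le\frac12(d_{j-1}+d_{j+1})+\varepsilon$ for $1\le j\le7$, whence $d_j\le j(8-j)\varepsilon\le16\varepsilon$. This improved bound allows (11) to be applied to indices differing by four. We obtain $d_2,d_6\le\frac12d_4+\varepsilon$ and $d_4\le\frac12(d_2+d_6)+\varepsilon$. Thus $d_4\le4\varepsilon$, which proves (12).

Put $A_0=4t^2\kappa+1$ and $\gamma=\min\{\rho_0/2,1/(66A_0)\}$, and let $4t^2\kappa<A\le A_0$. There are arbitrarily small $R_0>0$ with $\varphi(2tR_0)\le AR_0^2$. With $R_k=2^kR_0$, relations (10) and (12) give by induction
$$\mathcal P\big(R_k-33AR_k^2,\ AR_k^2,\ \rho_0-R_k\big)$$
as long as $R_k\le\gamma$. The first argument is at least $R_k/2$. For distinct $x,y\in C\cap B(0,\gamma/8)$, choose $R_0$ and $k$ with $2\|y-x\|\le R_k<4\|y-x\|$. Then
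$$d\Big(\frac{x+y}2\Big)\le16A\|y-x\|^2.\tag{13}$$
If $\kappa=0$, we let $A\to0$. As $C$ is closed, $C\cap B(0,\gamma/8)$ is then convex.

In general, put $M=17A_0$ and take $x,y\in C$ so close to $0$ that $M\|y-x\|\le1/6$ and $\|x\|+\|y-x\|<\gamma/8$. Let $y_0=y$. By (13), we can choose inductively $y_{k+1}\in C$ within $M\|y_k-x\|^2$ of $(x+y_k)/2$. Then $\|y_k-x\|\le(2/3)^k\|y-x\|$, and the vectors $w_k=2^k(y_k-x)$ satisfy
$$\|w_{k+1}-w_k\|\le2M(8/9)^k\|y-x\|^2 .$$
Their limit $w$ is tangent to $C$ at $x$, and $\|w-(y-x)\|\le18M\|y-x\|^2$. Since $\langle x^*,w\rangle\le0$ for $x^*\in N^F(C,x)$, we obtain (2) with the modulus $r^2$. ∎

Call $X$ *2-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^2$ for some $c>0$.

**Theorem 3.** *If the Asplund space $X$ is not 2-convexifiable, it contains a closed set which is $r^2$-regular at $0$ and is not ψ-renormable at $0$ for any $\psi\in\mathcal C$.*

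*Proof.* *Step 1: a subspace of the dual.* Say that a normed space is *$A$-smooth* if it has a norm $|\cdot|$ such that
$$\|\cdot\|\le|\cdot|\le A\|\cdot\|\quad\text{and}\quad|u+w|^2+|u-w|^2\le2|u|^2+A|w|^2\ \text{ for all }u,w .$$
By Tychonoff's theorem, a space is $A$-smooth as soon as all its finite dimensional subspaces are.

If $X^*$ were $A$-smooth, it would be reflexive, and the duality between the moduli of smoothness and convexity would make $X$ 2-convexifiable. The inequality above is stable under $\ell^2$-sums. Hence no closed subspace of finite codimension in $X^*$ is $A$-smooth for any $A$.

We can therefore choose alternately finite dimensional spaces $F_k\subset X^*$ and linearly independent vectors $y_k\in X$ as follows. The space $F_k$ is not $k$-smooth and annihilates $y_1,\dots,y_{k-1}$, and the vector $y_k$ is annihilated by $F_1,\dots,F_k$. The closed linear span $F$ of the $F_k$ is separable and is not $A$-smooth for any $A$. Its annihilator $Z\subset X$ is infinite dimensional.

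By taking a normalized basic sequence in $Z$, we get unit vectors $v,z_1,z_2,\ldots\in Z$ with a bounded sequence of biorthogonal functionals $\tau,z_1^*,z_2^*,\ldots\in X^*$. Let $(\ell_j,m_j)_{j\ge1}$ be dense in the set of pairs of unit vectors of $F$. Choose $e_j\in X$ with $\ell_j(e_j)=1$ and $\|e_j\|\le2$. Note that $\ell_j\le d_Z$.

*Step 2: the set.* Let $\eta$ be a smooth positive 1-periodic function with $\eta(\sigma)=e^{-2\sigma}$ near $0$. Put $\rho(x)=\tau(x)^2\eta(\ln|\tau(x)|)$, with $\rho=0$ on $\ker\tau$. The derivative of $\rho$ is Lipschitz and vanishes at $0$. Moreover $\rho(x)=e^{-2k}$ whenever $k\in\mathbb N$ and $e^k\tau(x)$ lies in a fixed neighborhood of $1$. Define
$$g_0(x)=d_Z(x)-3\rho(x),$$
$$g_j(x)=\ell_j(x)-\rho(x)-m_j\big(x-\rho(x)e_j\big)^2-8\big((\tau(x)-2z_j^*(x))_+\big)^2\qquad(j\ge1),$$
and let $g=\sup_{j\ge0}g_j$ and $C=\{g\le0\}$.

Each $g_j$ is obtained from the convex function $d_Z$ or $\ell_j$ by subtracting a function $E_j\ge\rho$. The derivatives $E_j'$ vanish at $0$ and are Lipschitz on bounded sets, uniformly in $j$. So $g$ is continuous and satisfies condition (i) of Proposition 5 with the modulus $r^2$.

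To check condition (ii), work in an open ball about $0$ on which all $E_j$ are $\frac1{12}$-Lipschitz. Let $g(x)>0$ and put $D=d_Z(x)\ge g(x)$. Take $z\in Z$ with $\|z-x\|\le2D$, and set $u=(z-x)/D$. Then $\|u\|\le2$ and $d_Z(x+su)=D-s$ for $0\le s\le D$.

If $j\ge1$ and $g_j(x)\ge g(x)/2$, then $3\ell_j(x)\ge3\rho(x)+g(x)\ge D$, so $\ell_j(u)\le-1/3$. For these $j$ and for $j=0$, we get $g_j(x+su)\le g(x)-s/6$ when $s$ is small. For the other indices, $g_j(x+su)\le g(x)/2+3s$. Hence $g(x+su)\le g(x)-s/6$ for small $s>0$, and $C$ is $r^2$-regular at $0$.

Since $d_Z(x)=O(\|x\|^2)$ on $C$, we also have $F\subset N^F(C,0)$.

*Step 3: parabolic pieces of a common size.* Let $s=e^{-k}$ with $k$ large, independently of $j$, and put $a_j=s(v+z_j)+s^2e_j$. On $B(a_j,s^2)$ we have
$$\rho=s^2,\qquad d_Z<3s^2,\qquad\tau-2z_j^*<0,\qquad\tau-2z_i^*\ge s/2\quad(i\ge1,\ i\ne j).$$
Thus $g_i\le g_0<0$ there for $i\ne j$. Consequently, for $x\in B(a_j,s^2)$,
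$$x\in C\iff\ell_j(x-a_j)\le m_j(x-a_j)^2 .\tag{14}$$
In particular $a_j$ is a boundary point of $C$. Also, each normal to $C$ at a point of this ball is a nonnegative multiple of a functional within $2s^2$ of $\ell_j$.

*Step 4: smoothness of the dual norm.* Suppose that the distance $d$ for an equivalent norm $N$ is ψ-regular at $0$, and let $h$ be the dual norm of $N$. Fix $\ell\in F$ with $\|\ell\|=1$. Then $\bar x^*=\ell/h(\ell)$ belongs to $\partial^Fd(0)$. Let $\delta$ be the corresponding radius in the definition of ψ-regularity.

Choose $s=e^{-k}$ and $\varepsilon>0$ small. Then choose $R>0$ so that $N(w)\le3R$ implies $\|w\|<s^2$. Consider any $j$ with $\|\ell_j-\ell\|<\varepsilon$ and any $x\notin C$ with $N(x-a_j)<R$. By Proposition 1, each $x^*\in\partial^Fd(x)$ satisfies $h(x^*)=1$ and is a limit of normals at points of $B(a_j,s^2)$. By Step 3, if $s$ and $\varepsilon$ are small enough, then $x^*\in B(\bar x^*,\delta)$, $x\in B(0,\delta)$ and $d(x)<\delta$. These choices do not depend on $j$. By Proposition 4(a), all such $x$ are points of ascent.

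For $0<R'<R$, Proposition 4(b) provides $y$ with $N(y-a_j)\le R$ and $d(y)>R'$. If $N(b)\le1$, then $y-R'b\notin C$. By (14), the vector $w=y-a_j-R'b$ satisfies $\ell_j(w)\ge m_j(w)^2$. Hence $(\ell_j+\sigma m_j)(w)\ge-\sigma^2/4$ for every real $\sigma$. Taking the supremum over $b$ gives
$$R'h(\ell_j+\sigma m_j)\le(\ell_j+\sigma m_j)(y-a_j)+\sigma^2/4 .$$
Add the inequalities for $\sigma$ and $-\sigma$, use $\ell_j(y-a_j)\le Rh(\ell_j)$, and let $R'\to R$. We obtain
$$h(\ell_j+\sigma m_j)+h(\ell_j-\sigma m_j)-2h(\ell_j)\le\frac{\sigma^2}{2R}.$$

By density and homogeneity, every nonzero point of $F$ has a neighborhood $V$ in $F$ and a constant $M$ such that
$$h(\ell'+m)+h(\ell'-m)-2h(\ell')\le M\|m\|^2\quad\text{for all }\ell'\in V,\ m\in F .$$
Since $h$ is convex and continuous, $h|_F$ therefore has a locally Lipschitz derivative on $F\setminus\{0\}$. Composing it with a smooth cutoff gives a function as in Theorem 1.

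As $X$ is Asplund, $X^*$ has the Radon–Nikodým property, so $F$ contains no copy of $c_0$. By Theorem 1, $F$ has an equivalent norm whose square has a Lipschitz derivative. Thus $F$ is $A$-smooth for some $A$, contrary to Step 1. ∎

We can now answer the question of the introduction.

**Theorem 4.** *Let $X$ be an Asplund space and let $\varphi\in\mathcal C$. The following are equivalent:*

*(i) every closed subset of $X$ which is φ-regular at a point is φ-renormable at that point;*

*(ii) one of the following conditions holds:*

- *$\kappa(\varphi)=0$;*
- *$0<\kappa(\varphi)<+\infty$ and $X$ is 2-convexifiable;*
- *$\kappa(\varphi)=+\infty$ and $\dim X\le2$.*

*Proof.* We may take the point to be $0$.

*Case 1: $\kappa(\varphi)=0$.* By Proposition 7, the distance function of a φ-regular set is convex near $0$ for every equivalent norm. So (i) holds.

*Case 2: $0<\kappa(\varphi)<+\infty$.* We have $r^2\le\varphi(Ar)$ for some $A$ and all small $r$, so $r^2$-regularity implies φ-regularity. Theorem 3 therefore gives (i) ⇒ (ii).

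The converse is close to known results for uniformly smooth norms (see Ivanov, 2015), and we give a direct proof. Equip $X$ with a norm whose modulus of convexity is of power type 2. There is $b>0$ such that, whenever $\|u\|=\|w\|=\|x^*\|=\langle x^*,u\rangle=1$,
$$1-\langle x^*,w\rangle\ge2-\|u+w\|\ge b\|u-w\|^2 .\tag{15}$$
By Proposition 7, a φ-regular set $C$ satisfies (2) with right side $c\|x^*\|\|y-x\|^2$ for some $c>0$.

In view of Proposition 2(a), it suffices to consider $x,y\notin C$ near $0$ and $x^*\in\partial^Fd(x)$. As $X$ is reflexive, $x^*$ attains its norm at a unit vector $u$. By (15), the sequence $(p_k)$ of Proposition 1 converges to $p=x-d(x)u$, which is a foot for the quadratic modulus.

Take $q\in C$ with $r=\|y-q\|$ close to $d(y)$, so that $2cr\le b$, and put $w=(y-q)/r$. Since $q-p=y-x+(d(x)-r)u+r(u-w)$, we get
$$\begin{aligned}\langle x^*,y-x\rangle&=r\langle x^*,w\rangle-d(x)+\langle x^*,q-p\rangle\\&\le r-d(x)+2c\big(\|y-x\|+|d(x)-r|\big)^2+(2cr^2-br)\|u-w\|^2 .\end{aligned}$$
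The last term is nonpositive. Letting $r\to d(y)$ yields
$$\langle x^*,y-x\rangle\le d(y)-d(x)+8c\|y-x\|^2 .$$
So $d$ is $r^2$-regular, hence φ-regular, at $0$.

*Case 3: $\kappa(\varphi)=+\infty$.* If $\dim X\le2$, then (i) follows from Theorem 2. Otherwise take a continuous linear surjection $Q:X\to\mathbb R^3$. Let $C_0\subset\mathbb R^3$ be the set given by Theorem 2 when $K$ is a line, and put $C=Q^{-1}(C_0)$. Since $N^F(C,x)=Q^*N^F(C_0,Qx)$, the set $C$ is φ-regular at $0$.

For any equivalent norm on $X$ we have $d_C=d_{C_0}\circ Q$, where $\mathbb R^3$ carries the quotient norm. Moreover $Q^*\partial^Fd_{C_0}(Qx)\subset\partial^Fd_C(x)$. If $d_C$ were φ-regular at $0$, restricting (1) to the range of a linear right inverse of $Q$ would make $d_{C_0}$ φ-regular at $0$. This contradicts the choice of $C_0$. ∎
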